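# On the Correlated Equilibria of Competing Wireless Providers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study price competition among any number of wireless providers with limited supplies. For elastic demand and generic channels, the socially optimal market clearing equilibrium is known to be the only pure equilibrium without excess demand. We strengthen this for arbitrary channel gains, under a weaker elasticity condition that logarithmic utilities satisfy. If overloaded providers ration by congestion, market clearing is the only correlated equilibrium, with no restriction on excess demand. If users are also equally sensitive to congestion, it is the only coarse correlated equilibrium and the only equilibrium outcome of repeated play. For prices bounded away from zero, other correlated equilibria are excluded under all rationing rules exactly when no social optimum splits a user between providers. Examples show the limits of these statements.

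## I. Introduction and Related Work

Wireless users who can change providers freely will weigh prices against channel quality. Gajić, Huang and Rimoldi [1] showed that two providers competing for such users, with logarithmic utilities, have a unique market clearing equilibrium, and that it maximizes total network utility. They later extended this to any number of providers, for generic channels and utilities with relative risk aversion below one [2, Theorem 5].

In both papers an equilibrium is a deterministic price vector without excess demand. Providers, however, may randomize, correlate their prices through learning, tolerate overload, or collude over time. We ask whether the market still clears. The answer depends on how an overloaded provider's resource is rationed.

Our contributions hold for any number of providers, under the elasticity condition (E) of Section II.

- *Correlated Equilibria*: Under rationing by congestion, with arbitrary gains and user-specific congestion costs, the market clearing prices are the unique correlated equilibrium. Approximate correlated equilibria converge to them (Theorem 10(a)).
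- *Learning and Collusion*: If congestion costs are the same for all users, uniqueness extends to coarse correlated equilibria, mergers and repeated play. We also bound the welfare loss in terms of the providers' regret, with the best constant (Theorem 10(b)).
- *Arbitrary Rationing*: Under every rule, including that of [1], no other coarse correlated equilibrium is free of excess demand (Theorem 10(c)). If excess demand is allowed and prices are bounded away from zero, other correlated equilibria are excluded under all rules if and only if no optimal allocation splits a user (Propositions 8 and 9).

The closest work is [2]. For a homogeneous good, it is classical that small capacities lead to market clearing [3], [4] and leave nothing to gain from collusion [5]. Börgers [6] applied iterated dominance to that model, and Jann and Schottmüller [7] studied correlated equilibria of Bertrand competition. Babaioff, Nisan and Paes Leme [8] proved a uniqueness result for mixed equilibria with a single gross substitutes buyer.

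Uniqueness can fail in nearby models. In linear Fisher markets, the competitive equilibrium is a maximin equilibrium among sellers but not the only one [9]. With logit demand, coarse correlated equilibria can be collusive [10].

We borrow several ideas. Rationing by waiting goes back to Barzel [11]. Lemma 4 is a money count of the kind used for Fisher markets [12], Lemma 7 is in the spirit of [6], and the existence argument in Theorem 10(a) parallels [9, Theorem 3].

Section II gives the model. Sections III and IV treat one and several providers, Section V gives examples, and Section VI concludes. Longer proofs are in the Appendix.

## II. Problem Formulation and Model

There are $J$ providers and $I$ users. Provider $j$ has supply $Q_j>0$ and chooses a price $p_j>0$. User $i$ has gains $c_{ij}\ge0$, and the matrix $(c_{ij})$ has no zero row or column. For an allocation $q=(q_{ij})\ge0$, write
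$$x_i=\sum_j c_{ij}q_{ij},\qquad s_j=\sum_i q_{ij},\qquad W=\sum_i v_i(x_i).$$
The allocation is *feasible* if $s\le Q$. It is *optimal* if it attains the largest feasible value $W^*$ of the total network utility $W$.

Each $v_i$ is continuous, strictly increasing and strictly concave on $[0,\infty)$, and differentiable on $(0,\infty)$. We take $v_i(0)=0$ and, so that demands are finite, $v_i'(x)\to0$ as $x\to\infty$. The model of [1] has $v_i(x)=a_i\log(1+x)$ and $c_{ij}=1/g_i(h_{ij})$.

Let $d_i(\lambda)$ maximize $v_i(x)-\lambda x$. It is continuous, nonincreasing, and strictly decreasing where positive. Its limits as $\lambda\to0$ and $\lambda\to\infty$ are $\infty$ and $0$. With $p_j/0=\infty$, put
$$\lambda_i(p)=\min_j p_j/c_{ij},\qquad B_i(p)=\arg\min_j p_j/c_{ij}.$$
A *request* at $p$ is an allocation in which each user $i$ buys only from $B_i(p)$ and obtains $x_i=d_i(\lambda_i(p))$. These are exactly the users' optimal purchases when supplies are ignored. There is *no excess demand* at $p$ if some request is feasible. A *market clearing equilibrium* (MCE) is a price vector together with a request that has $s=Q$. The following is standard (cf. [1], [2]).

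**Lemma 1.** *There is a unique MCE price vector $p^*$. The allocations that form an MCE with it are exactly the optimal ones, and they all give the same vector $x^*$.*

*Proof.* See Appendix A. ∎

Fix an optimal $q^*$. Put $\lambda_i^*=\lambda_i(p^*)$ and $\Pi_j^*=p_j^*Q_j$. The *spending function* $r_i(x)=xv_i'(x)$, with $r_i(0)=0$, is continuous and satisfies $0\le r_i\le v_i$. We have $p_j^*\ge\lambda_i^*c_{ij}$, with equality if $q^*_{ij}>0$. Hence
$$r_i(x_i^*)=\lambda_i^*x_i^*=\sum_jp_j^*q^*_{ij},\qquad \sum_i r_i(x_i^*)=\sum_j\Pi_j^*.\tag{1}$$
Our elasticity condition is
$$r_i(x)<r_i(x_i^*)\quad\text{for all } i \text{ and } 0\le x<x_i^*.\tag{E}$$
The assumption $-xv_i''/v_i'<1$ of [2] makes $r_i$ strictly increasing, so it implies (E). Condition (E) also admits utilities such as $x/(1+x)$, provided that $x_i^*\le1$.

A *rationing rule* is a Borel map from price vectors $p$ to feasible allocations $q(p)$ with two properties.

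- **(R1)** Trade is voluntary: $q_{ij}>0$ only if $c_{ij}>0$ and $p_j\le c_{ij}v_i'(x_i)$.
- **(R2)** A provider's sales cover, up to its supply, the demand of the users who strictly prefer it:
$$s_j\ge\min\{Q_j,D_j(p)\},\qquad D_j(p)=\sum_{i:\,B_i(p)=\{j\}}\frac{d_i(p_j/c_{ij})}{c_{ij}}.$$

Provider $j$ earns $\Pi_j(p)=p_js_j(p)$. Two families of rules are of particular interest.

- *Direct rules.* Users submit a request $z$, which at $p^*$ is a market clearing one. Provider $j$ serves a total of $\min\{Q_j,\sum_i z_{ij}\}$, with $q_{ij}\le z_{ij}$. Unserved demand is lost. These are the revenues of [1].
- *Congestion rules.* Provider $j$ has a congestion level $t_j\ge0$, such as a delay, which is positive only if $s_j=Q_j$. It costs user $i$ an amount $w_{ij}(t_j)$ per unit, where $w_{ij}$ is any increasing bijection of $[0,\infty)$. The allocation is feasible, and each user's purchase maximizes $v_i(x_i)-\sum_j(p_j+w_{ij}(t_j))q_{ij}$. The rule is *uniform* if $w_{ij}$ does not depend on $i$. This is the network form of the efficient rationing used in [3].

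Both families satisfy (R1) and (R2), and a congestion rule exists for every choice of the $w_{ij}$ (Appendix A).

## III. Monopoly Case

A single provider and a single user already show which hypothesis and which constant are needed. Let $\kappa$ be the least constant such that
$$v_i(x_i^*)-v_i(x)\le\kappa\,\bigl(r_i(x_i^*)-r_i(x)\bigr)\quad\text{for all } i \text{ and } 0\le x\le x_i^*,\tag{2}$$
with $\kappa=\infty$ if there is none. Taking $x=0$ shows that $\kappa\ge1$. For the logarithmic utilities of [1] we have $v_i'=(1+x)r_i'$, so $\kappa=1+\max_i x_i^*$. If $-xv_i''/v_i'\le\rho<1$, then $\kappa\le1/(1-\rho)$.

**Proposition 2.** *Let $I=J=1$, with any rule. Then $p^*$ is the only revenue maximizing price if and only if (E) holds. In that case $\kappa$ is the least constant such that every price that forgoes $\varepsilon$ of revenue loses at most $\kappa\varepsilon$ of total utility.*

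*Proof.* We drop subscripts. A price below $p^*$ gives $x=x^*$ and earns less than $\Pi^*$. A price $p\ge p^*$ gives $x=d(p/c)\le x^*$ and earns $r(x)$. Every $x\in(0,x^*]$ arises in this way, and $x^*$ arises only from $p^*$. Both claims follow. ∎

Thus (E) cannot be weakened as a condition on individual users. In particular, strict concavity alone does not give the incentive property, although a remark in [1] suggests that it does. For $v(x)=x/(1+x)$, $c=1$ and $Q=2$, selling one unit earns $1/4$, while clearing the market earns $2/9$.

## IV. Oligopoly Case

From now on (E) holds, and $I$ and $J$ are arbitrary. We begin with two elementary lemmas.

**Lemma 3.** *Under any rule:*

*(a) User $i$ pays at most $r_i(x_i)$, and $x_i\le d_i(\lambda_i(p))$.*

*(b) Let $p_j\le p_j^*$. If $B_i(p)=\{j\}$ for every $i$ with $q^*_{ij}>0$, then $s_j=Q_j$. This hypothesis holds whenever $p_j/p_j^*<p_k/p_k^*$ for all $k\ne j$.*

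*Proof.* (a) Multiply (R1) by $q_{ij}$ and sum over $j$. If $x_i>0$, then (R1) also gives $v_i'(x_i)\ge\lambda_i(p)$.

(b) Each such user has $d_i(p_j/c_{ij})\ge x_i^*\ge c_{ij}q_{ij}^*$. Hence $D_j(p)\ge Q_j$, and (R2) applies. For the last claim, $p_j/c_{ij}=(p_j/p_j^*)\lambda_i^*<(p_k/p_k^*)\lambda_i^*\le p_k/c_{ik}$. ∎

For a nonempty set $A$ of providers, let $N(A)$ be the set of users with $q^*_{ij}>0$ for some $j\in A$. It is nonempty, and its members have $x_i^*>0$.

**Lemma 4.** *(a) Suppose that in a feasible allocation every $i\in N(A)$ buys only from $A$ and has $x_i\ge x_i^*$. Then $x_i=x_i^*$ on $N(A)$ and $s_j=Q_j$ on $A$.*

*(b) If a request at $p$ is feasible, then $p\ge p^*$, and the request has $s_j=Q_j$ whenever $p_j=p_j^*$.*

*Proof.* (a) By $p_j^*\ge\lambda_i^*c_{ij}$ and (1),
$$\sum_{j\in A}p_j^*Q_j\ge\sum_{j\in A}p_j^*s_j\ge\sum_{i\in N(A)}\lambda_i^*x_i\ge\sum_{i\in N(A)}\lambda_i^*x_i^*\ge\sum_{j\in A}p_j^*Q_j.$$
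So equality holds throughout.

(b) Let $m=\min_jp_j/p_j^*$, attained exactly on $A$. We may assume $m\le1$. Each $i\in N(A)$ has $B_i(p)\subseteq A$ and obtains $d_i(m\lambda_i^*)\ge x_i^*$, strictly if $m<1$. Part (a) gives $m=1$ and $s_j=Q_j$ on $A$. ∎

Revenues are bounded by Lemma 3(a), so the following expectations exist.

**Definition 5.** A distribution of price vectors is an *$\varepsilon$-correlated equilibrium* ($\varepsilon$-CE) if
$$\sum_j\mathbb E\bigl[\Pi_j(\varphi_j(p_j),p_{-j})-\Pi_j(p)\bigr]\le\varepsilon$$
for all Borel maps $\varphi_j:(0,\infty)\to(0,\infty)$. It is an *$\varepsilon$-coarse correlated equilibrium* ($\varepsilon$-CCE) if this holds whenever each $\varphi_j$ is a constant or the identity. For $\varepsilon=0$ we write CE and CCE. A sequence of distributions is *asymptotically competitive* if $p\to p^*$ in probability and $\mathbb EW\to W^*$.

Every pure or mixed Nash equilibrium is a CE, and every CE is a CCE. A constant sequence is asymptotically competitive only if it is the point mass at $p^*$ and attains $W^*$. Our convergence statements therefore include uniqueness statements.

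Given a sequence of distributions $\mathbb P_n$, define the *price floor* of provider $j$ by
$$\ell_j=\sup\{a\ge0:\mathbb P_n(p_j<a)\to0\}\in[0,\infty].$$
The next lemma says that an equilibrium can fail to be competitive only if someone prices too low.

**Lemma 6.** *Under any rule, a sequence of $\varepsilon_n$-CCE with $\varepsilon_n\to0$ and $\ell\ge p^*$ is asymptotically competitive.*

*Proof.* See Appendix B. ∎

In a correlated equilibrium, a provider stays near its floor only if raising its price risks leaving resource unsold.

**Lemma 7.** *Under any rule, consider a sequence of $\varepsilon_n$-CE with $\varepsilon_n\to0$. If $\ell_j<\infty$, there are price vectors $p^\nu$ with*
$$s_j(p^\nu)<Q_j,\qquad p_j^\nu\to\ell_j,\qquad \liminf_\nu p_k^\nu\ge\ell_k\ \text{ for all }k.$$

*Proof.* See Appendix C. ∎

Extending the terminology of [1], call the market *fractional* if some user buys from two providers in some optimal allocation, and *integer* otherwise. This distinction decides whether rationing can create additional equilibria.

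**Proposition 8 [Integer Markets].** *In an integer market, under any rule, every sequence of $\varepsilon_n$-CE with $\varepsilon_n\to0$ and positive floors is asymptotically competitive. In particular, apart from $p^*$ there is no mixed Nash equilibrium, and no CE with prices bounded away from zero.*

*Proof.* See Appendix D. ∎

For a set $U$ of users, let $W^*(U)$ be the optimal total utility when only $U$ is served. Let $\kappa_U$ be the constant in (2) for the market without $U$, or $1$ if no user remains.

**Proposition 9 [Fractional Markets].** *(a) In every fractional market, some direct rule has a continuum of pure Nash equilibria.*

*(b) Suppose all gains are positive, and at every price vector at most $J-1$ users have $|B_i(p)|>1$. Under any rule, for each CE with prices bounded away from zero there is a set $U$ of at most $J-1$ users such that, if $\kappa_U<\infty$,*
$$W^*-\mathbb EW\le\kappa_U\,W^*(U).$$

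*Proof.* See Appendix E. ∎

The hypothesis of (b) holds almost surely for independent, continuously distributed positive gains [2, Lemma 6].

The equilibria in (a) persist because a provider that raises its price loses a shared user to a rival that is already overloaded. Congestion removes this effect, which leads to the main result.

**Theorem 10.** *Assume (E). For any number of providers and any gains, the following hold.*

*(a) Under every congestion rule, $p^*$ is a Nash equilibrium, attains $W^*$, and is the only CE. Every sequence of $\varepsilon_n$-CE with $\varepsilon_n\to0$ is asymptotically competitive.*

*(b) Under every uniform congestion rule, (a) holds with CCE in place of CE. If $\kappa<\infty$, every $\varepsilon$-CCE satisfies*
$$W^*-\mathbb EW\le\kappa\varepsilon.$$
*Moreover, group the providers arbitrarily into revenue maximizing firms, and repeat the pricing game finitely or infinitely often with a common discount factor in $(0,1)$. Then always charging $p^*$ is a Nash equilibrium, and every Nash equilibrium has $p=p^*$ almost surely in every period.*

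*(c) Under every direct rule, $p^*$ is a Nash equilibrium. Under every rationing rule, a CCE that almost surely has no excess demand is the point mass at $p^*$ and attains $W^*$.*

*Proof.* See Appendix F. ∎

Part (c), restricted to pure strategies, gives the conclusions of [1] and [2] on prices and welfare. By Proposition 2, the constant in (b) is best possible. Part (b) also applies to learning, since the empirical distribution of play is an $\varepsilon$-CCE when $\varepsilon$ is the sum of the positive parts of the providers' average regrets.

## V. Numerical Results

Three exact examples with logarithmic utilities show why the results distinguish between rules.

*An inefficient pure equilibrium under a direct rule.* Take $Q_1=Q_2=3/2$ and three users with utility $\log(1+x)$ and gains $(1,\frac12)$, $(1,1)$, $(\frac12,1)$. The MCE is fractional, with $p^*=(\frac12,\frac12)$ and $W^*=\log8$.

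At prices $(\frac25,\frac25)$ both providers sell out and earn $3/5$. A provider that raises its price to $b$ loses the middle user and earns at most $(1-b)^+<3/5$. So these prices are an equilibrium. If the outer users are served first, then $W=\log6.25$.

*Proposition 8 does not extend to CCE.* Take a direct rule, $Q_1=Q_2=1$, and two users with utility $\log(1+x)$ and gains $(1,\frac34)$, $(\frac34,1)$. This market is integer, with $p^*=(\frac12,\frac12)$.

Let the providers both charge $1/4$ or both charge $1/2$, with equal probabilities. Each earns $3/8$. A fixed price sells nothing when it exceeds $4/3$ of the rival's price, so it earns at most $1/3$. The distribution is therefore a CCE.

*Theorem 10(b) needs uniformity.* Take $Q_1=Q_2=1$ and, for both $j$,
$$v_1=3\log(1+x),\quad c_{1j}=1,\quad w_{1j}(t)=20t,$$
$$v_2=4\log(1+x),\quad c_{2j}=\tfrac14,\quad w_{2j}(t)=t.$$
Then $p^*=(1,1)$, and user 1 buys everything. At $p=(\frac34,\frac32)$ with $t=(\frac1{20},0)$, user 2 buys one unit from provider 1 and user 1 buys one unit from provider 2. Let the rule select this outcome, and its mirror image at $(\frac32,\frac34)$.

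Play $p^*$ with probability $3/4$ and each of these two vectors with probability $1/8$. Each provider earns $33/32$. A fixed price $b\le1$ earns at most $1$. Against $b>1$, a rival charging $1$ sells out (Appendix F) and user 2 buys nothing, so the deviator earns at most $(3-2b)^+$. Since nobody buys at $b\ge3$, the deviation earns at most
$$\tfrac34(3-2b)^++\tfrac14\min\{b,3\}\le1.$$
This is an inefficient CCE.

## VI. Conclusion and Future Directions

Under condition (E) and rationing by congestion, market clearing follows from the providers' incentives even when their prices are correlated. With uniform congestion costs it also withstands mergers and repeated play. For general rules and prices bounded away from zero, split users are the only obstruction. Open questions include the rate of convergence in Theorem 10(a) and the case of privately known gains.

## Appendix

### A. Proof of Lemma 1 and existence of rules

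An optimal $q^*$ exists by compactness, and $x^*$ is unique by strict concavity. Slater's condition gives multipliers $p^*\ge0$ for the constraints $s\le Q$, such that each $q_i^*$ maximizes $v_i(x_i)-p^*\cdot q_i$ over $q_i\ge0$. Each $p_j^*$ is positive, since otherwise a user with $c_{ij}>0$ would have no maximizer. Complementary slackness gives $s=Q$, so $(p^*,q^*)$ is an MCE.

For any $p>0$ and any feasible $q$,
$$W(q)\le p\cdot Q+\sum_i\max_{x\ge0}\bigl(v_i(x)-\lambda_i(p)x\bigr),$$
with equality exactly when $(p,q)$ is an MCE. So MCE allocations are optimal, and any MCE price vector forms an MCE with every optimal allocation. This forces $p_j=c_{ij}v_i'(x_i^*)$ whenever $q^*_{ij}>0$, which proves uniqueness. ∎

A direct rule satisfies (R1) because it only reduces requests, and (R2) by definition. Under a congestion rule, $q_{ij}>0$ implies $c_{ij}v_i'(x_i)=p_j+w_{ij}(t_j)$, which gives (R1). If $s_j<Q_j$, then $t_j=0$, and users with $B_i(p)=\{j\}$ buy their whole demand from $j$. This gives (R2).

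For existence, choose $T$ such that $\sum_{i:c_{ij}>0}d_i(w_{ij}(T)/c_{ij})/c_{ij}<Q_j$ for all $j$. Fix $p$. The users' optimal purchases lie in a compact box that does not depend on $t$. On the product of this box with $[0,T]^J$, map $(q,t)$ to the set of pairs $(q',t')$ in which $q'$ is optimal for the users at $t$, and $t'$ maximizes $\sum_jt_j'(s_j(q)-Q_j)$.

This correspondence has a closed graph and nonempty convex values, so Kakutani's theorem gives a fixed point. There, $s_j>Q_j$ would force $t_j=T$ and hence $s_j<Q_j$. Also, $s_j<Q_j$ forces $t_j=0$. The fixed point is thus a congestion outcome. The fixed point sets are compact and have a closed graph in $p$, so choosing the lexicographically least element gives a Borel rule.

### B. Proof of Lemma 6

Fix $m\in(0,1)$. Since $\ell\ge p^*$, with probability tending to one we have $p_k>mp_k^*$ for all $k$. On this event, provider $j$ would sell out at the fixed price $mp_j^*$, by Lemma 3(b). Hence $\liminf\mathbb E\Pi_j\ge m\Pi_j^*$. Letting $m\uparrow1$ and using Lemma 3(a) and (1), we get
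$$\liminf_n\mathbb E\sum_ir_i(x_i)\ge\sum_ir_i(x_i^*).\tag{3}$$

On the same event $x_i\le d_i(m\lambda_i^*)$, and this bound tends to $x_i^*$ as $m\uparrow1$. The vectors $x$ lie in a compact set, and every weak limit point of their laws is therefore supported on $\{x\le x^*\}$. By (3), (E) and continuity of the $r_i$, every such limit is the point mass at $x^*$. So $x\to x^*$ in probability and $\mathbb EW\to W^*$.

Next, $\sum_jp_j^*s_j\ge\sum_i\lambda_i^*x_i$, and the right side tends to $\sum_jp_j^*Q_j$ in probability. Since $s\le Q$, we obtain $s\to Q$ in probability. When $s_j>0$, (R1) gives
$$p_j\le\max_{i:\,c_{ij}>0}c_{ij}v_i'(x_i).$$
Each $v_i'$ is continuous at $x_i^*$ and satisfies $v_i'(x_i^*)\le\lambda_i^*$, with the right derivative understood if $x_i^*=0$. So the maximum converges in probability to a number at most $p_j^*$. Together with $\ell\ge p^*$, this gives $p\to p^*$ in probability. ∎

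### C. Proof of Lemma 7

Fix a positive integer $\nu$ and put $\delta=1/\nu$. Let $G$ be the set of price vectors with $p_k\ge\min\{\ell_k,\nu\}-\delta$ for all $k\ne j$. Then $\mathbb P_n(G)\to1$.

Suppose that $j$ sells out at every vector in $G$ with $p_j=\ell_j+2\delta$. Let $j$ replace each price below $\ell_j+\delta$ by $\ell_j+2\delta$. Whenever it does so, it gains at least $\delta Q_j$ on $G$ and loses at most $(\ell_j+\delta)Q_j$ off $G$. Hence
$$\delta Q_j\,\mathbb P_n\bigl(\{p_j<\ell_j+\delta\}\cap G\bigr)\le\varepsilon_n+(\ell_j+\delta)Q_j\,\mathbb P_n(G^c).$$
It follows that $\mathbb P_n(p_j<\ell_j+\delta)\to0$, contradicting the definition of $\ell_j$.

So some $p^\nu\in G$ has $p_j^\nu=\ell_j+2/\nu$ and $s_j(p^\nu)<Q_j$. These vectors have the required limits. ∎

### D. Proof of Proposition 8

Define a directed graph on the providers. For $k\ne j$, draw an arc $j\to k$ if some user $i$ has $q^*_{ij}>0$ and $k\in B_i(p^*)$.

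In an integer market this graph is acyclic. Otherwise take a simple cycle and one witnessing user for each arc. These users are distinct, since each buys from a single provider. For each arc $j\to k$, let its user buy $\delta/p_j^*$ less from $j$ and $\delta/p_k^*$ more from $k$. This preserves $x$ and $s$. For small $\delta>0$ it gives an optimal allocation with a split user, a contradiction.

Suppose $m=\min_k\ell_k/p_k^*<1$. By assumption $m>0$. Let $A$ be the set of minimizers, and choose $j\in A$ with no arc into $A$. If $q^*_{ij}>0$ and $k\ne j$, then
$$\ell_k/c_{ik}>m\lambda_i^*=\ell_j/c_{ij}.$$
For $k\in A$ this holds because $k\notin B_i(p^*)$. For $k\notin A$ it holds because $\ell_k>mp_k^*$.

Take the vectors $p^\nu$ of Lemma 7. For large $\nu$ we have $p_j^\nu<p_j^*$, and $B_i(p^\nu)=\{j\}$ whenever $q_{ij}^*>0$. Lemma 3(b) gives $s_j(p^\nu)=Q_j$, a contradiction. So $\ell\ge p^*$, and Lemma 6 applies.

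Finally, in a mixed Nash equilibrium a small enough price sells out with positive probability, by Lemma 3(b). Each equilibrium revenue $\mathbb E\Pi_j$ is therefore positive. Almost every price that $j$ plays earns this amount, so $p_j\ge\mathbb E\Pi_j/Q_j$ almost surely. The floors are thus positive. ∎

### E. Proof of Proposition 9

*(a)* Choose $q^*$ with a split user. The graph of Appendix D then has a cycle of length two. Let $S$ be the set of providers from which a directed cycle can be reached. Every member of $S$ has an arc into $S$, and no arc enters $S$ from outside. Hence
$$B_i(p^*)\cap S\ne\emptyset\quad\Longrightarrow\quad q^*_{ij}=0\ \text{ for all }j\notin S.\tag{4}$$

Let $p^m$ equal $mp^*$ on $S$ and $p^*$ elsewhere, with $m<1$ close to $1$. Then $B_i(p^m)$ is $B_i(p^*)\cap S$ if this set is nonempty, and $B_i(p^*)$ otherwise. By (4), $B_i(p^m)$ contains the support of $q_i^*$.

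Choose a direct rule under which, at these prices, every user with $x_i^*>0$ requests a multiple of $q_i^*$. The multiple is at least one. So all providers sell out at $p^m$, and none gains by lowering its price.

If $j$ raises its price, only users in $K_j=\{i:B_i(p^m)=\{j\}\}$ can buy from it. This set does not depend on $m$ for $m$ near $1$, and its members have $r_i(x_i^*)=p_j^*q_{ij}^*$.

If $j\notin S$, these users obtain at most $x_i^*$. By Lemma 3(a) and (E), the deviation earns at most $\Pi_j^*$, which is $j$'s revenue at $p^m$.

If $j\in S$, the deviation earns at most
$$\sum_{i\in K_j}\max\{r_i(x):0\le x\le d_i(m\lambda_i^*)\}.$$
By (E), this tends to $p_j^*\sum_{i\in K_j}q_{ij}^*$ as $m\uparrow1$. The limit is strictly less than $\Pi_j^*$, because a user witnessing an arc from $j$ into $S$ is not in $K_j$. So for all $m$ close enough to $1$, the deviation earns less than $m\Pi_j^*$. All these vectors $p^m$ are Nash equilibria.

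*(b)* For a single distribution, $\ell_j$ is the essential infimum of $p_j$. Here it is finite and positive. Let $U=\{i:|B_i(\ell)|>1\}$, so that $|U|\le J-1$. If $U$ contains every user, the claim is trivial.

Take $p^\nu$ from Lemma 7 for provider $j$. Users with $B_i(\ell)=\{j\}$ have $B_i(p^\nu)=\{j\}$ for large $\nu$. By (R2), $D_j(p^\nu)<Q_j$, and passing to the limit gives $D_j(\ell)\le Q_j$. Thus the market without $U$ has no excess demand at $\ell$.

Let $\hat p$ and $\hat x$ describe the MCE of that market. Lemma 4(b) gives $\ell\ge\hat p$, so $x_i\le\hat x_i$ almost surely for $i\notin U$. The proof of Lemma 3(b), applied to the users outside $U$, shows that $j$ sells out at any fixed price below $\hat p_j$. Hence $\mathbb E\Pi_j\ge\hat p_jQ_j$.

Put $V=\mathbb E\sum_{i\in U}v_i(x_i)\le W^*(U)$. Sum the last inequality over $j$, and use (1) for the reduced market, Lemma 3(a) and $r_i\le v_i$. This gives
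$$\mathbb E\sum_{i\notin U}\bigl(r_i(\hat x_i)-r_i(x_i)\bigr)\le V.$$
By (2), $\mathbb EW\ge W^*(U^c)-(\kappa_U-1)V$. The claim follows because $\kappa_U\ge1$ and $W^*\le W^*(U^c)+W^*(U)$. ∎

### F. Proof of Theorem 10

*(a) Existence.* Suppose $p\ge p^*$. We claim that every provider $k$ with $p_k=p_k^*$ sells out. This is clear if $t_k>0$. Otherwise $k$ belongs to $A=\{l:p_l=p_l^*,\ t_l=0\}$. Each user in $N(A)$ has least unit cost $\lambda_i^*$, attained only within $A$. So it obtains $x_i^*$ and buys only from $A$. Lemma 4(a) proves the claim.

At $p^*$ every provider $j$ therefore earns $\Pi_j^*$, and it cannot gain by lowering its price. If it raises its price, the others still earn $\Pi_k^*$. By Lemma 3(a), (E) and (1), total revenue is at most $\sum_k\Pi_k^*$. So $j$ earns at most $\Pi_j^*$.

*Uniqueness and convergence.* By Lemma 6 it suffices to prove $\ell\ge p^*$. Suppose that $m=\min_k\ell_k/p_k^*<1$ is attained at $j$. Take $p^\nu$ from Lemma 7, with congestion levels $t^\nu$. Since $j$ does not sell out, $t_j^\nu=0$.

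If $m=0$, a user with $c_{ij}>0$ obtains at least $d_i(p_j^\nu/c_{ij})\to\infty$, which is infeasible. So $m>0$.

Pass to a subsequence along which $p^\nu\to\bar p$ and $t^\nu\to\bar t$ in $[0,\infty]^J$. Then $\bar p\ge mp^*$, and
$$A=\{k:\bar p_k=mp_k^*,\ \bar t_k=0\}$$
contains $j$. For $i\in N(A)$, consider the unit costs $(p_k^\nu+w_{ik}(t_k^\nu))/c_{ik}$. Their limits are all at least $m\lambda_i^*$. Equality holds for some $k\in A$ and for no $k\notin A$.

So for large $\nu$, every $i\in N(A)$ buys only from $A$, and $x_i^\nu\to d_i(m\lambda_i^*)>x_i^*$. This contradicts Lemma 4(a) and proves convergence. Constant sequences give uniqueness and optimality.

*(b)* Write $w_j$ for the common cost function, and put $\pi_j=p_j+w_j(t_j)$. For every $p$, the allocation $q(p)$ is a feasible request at $\pi$. By Lemma 4(b), $\pi\ge p^*$, and hence $x\le x^*$.

If $p_j=p_j^*$, then either $t_j>0$ or $\pi_j=p_j^*$. In both cases $j$ sells out, the second by Lemma 4(b). Thus *provider $j$ secures $\Pi_j^*$ by charging $p_j^*$, whatever the other prices are.*

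Since $\sum_j\pi_js_j=\sum_ir_i(x_i)$, and $s_j=Q_j$ whenever $\pi_j>p_j$, equation (1) gives
$$\Delta(p):=\sum_j\bigl(\Pi_j^*-\Pi_j(p)\bigr)=\sum_i\bigl(r_i(x_i^*)-r_i(x_i)\bigr)+\sum_j(\pi_j-p_j)Q_j.\tag{5}$$
Every term on the right is nonnegative. In an $\varepsilon$-CCE, the constant deviations $p_j^*$ give $\mathbb E\Delta\le\varepsilon$. By (2), $W^*-\mathbb EW\le\kappa\varepsilon$ when $\kappa<\infty$.

Also $\pi_j-p_j\ge(p_j^*-p_j)^+$, so $\mathbb E(p_j^*-p_j)^+\le\varepsilon/Q_j$. Every sequence of $\varepsilon_n$-CCE with $\varepsilon_n\to0$ therefore has $\ell\ge p^*$, and Lemma 6 applies.

In the repeated game, each firm secures the sum of its providers' $\Pi_j^*$ in every period by charging $p^*$. Since $\Delta\ge0$, no firm can obtain more when the others do this. Always charging $p^*$ is thus an equilibrium.

In any equilibrium each firm obtains at least what it can secure. So the expected discounted sum of $\Delta$ is zero, and $\Delta=0$ almost surely in each period. By (5) and (E), this gives $x=x^*$ and $p=\pi\ge p^*$. Lemma 4(a), with $A$ the set of all providers, gives $s=Q$. Then $\Delta=0$ reads $p\cdot Q=p^*\cdot Q$, so $p=p^*$.

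*(c)* Under a direct rule every provider sells out at $p^*$, so lowering a price cannot help. If $j$ raises its price, any user who still buys from it has $B_i(p^*)=\{j\}$ and $x_i\le x_i^*$. By Lemma 3(a), (E) and (1), this user pays at most $p_j^*q_{ij}^*$. So $j$ earns at most $\Pi_j^*$.

Finally, under any rule, a CCE without excess demand has $p\ge p^*$ almost surely, by Lemma 4(b). Lemma 6, applied to the constant sequence, completes the proof. ∎

## References

[1] V. Gajić, J. Huang, and B. Rimoldi, "On competing wireless service providers," arXiv:0903.1972, 2009.

[2] V. Gajić, J. Huang, and B. Rimoldi, "Competition of wireless providers for atomic users," *IEEE/ACM Trans. Netw.*, vol. 22, 2014. Statement numbers refer to arXiv:1007.1087.

[3] D. Kreps and J. Scheinkman, "Quantity precommitment and Bertrand competition yield Cournot outcomes," *Bell J. Econ.*, vol. 14, 1983.

[4] M. Osborne and C. Pitchik, "Price competition in a capacity-constrained duopoly," *J. Econ. Theory*, vol. 38, 1986.

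[5] W. Brock and J. Scheinkman, "Price setting supergames with capacity constraints," *Rev. Econ. Stud.*, vol. 52, 1985.

[6] T. Börgers, "Iterated elimination of dominated strategies in a Bertrand–Edgeworth model," *Rev. Econ. Stud.*, vol. 59, 1992.

[7] O. Jann and C. Schottmüller, "Correlated equilibria in homogeneous good Bertrand competition," *J. Math. Econ.*, vol. 57, 2015.

[8] M. Babaioff, N. Nisan, and R. Paes Leme, "Price competition in online combinatorial markets," arXiv:1401.1559, 2014.

[9] J. Li and P. Tang, "Price competition in linear Fisher markets: Stability, equilibrium and personalization," arXiv:2407.11869, 2024.

[10] N. Nisan and E. Zerah, "Domination-avoiding learning agents cannot collude," arXiv:2606.01275, 2026.

[11] Y. Barzel, "A theory of rationing by waiting," *J. Law Econ.*, vol. 17, 1974.

[12] N. Devanur, C. Papadimitriou, A. Saberi, and V. Vazirani, "Market equilibrium via a primal–dual algorithm for a convex program," *J. ACM*, vol. 55, 2008.
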